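# Exact Orders for the Number of Spline and Arctangent Neurons Needed to Attain the Best Trigonometric Approximation in $L^p$, $2\le p<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a $2\pi$-periodic function of $m\ge2$ variables with $\|f\|_p\le1$, where $2\le p<\infty$, and let its best approximation by trigonometric polynomials of degree $n$ equal a small number $\varepsilon$. We determine, uniformly in $n$ and $\varepsilon$, the order of the number of hidden neurons that a one-hidden-layer network with unrestricted weights needs in the worst case to reach the error $2\varepsilon$. For piecewise polynomial sigmoids of degree $k$ the order is $n^m\varepsilon^{-1/(k+1)}$. For smooth sigmoids with rational derivative, such as the arctangent, it is $\min\{D^m,n^mD\}$, where $D=n+L/\log(e+L/n)$ and $L=\log(1/\varepsilon)$. The first number with $k=0$ suffices for every bounded measurable sigmoid, and the second for every $C^\infty$ sigmoid. The lower bounds come from a matrix-valued transform under which each neuron has bounded rank. They do not cover the logistic function.

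## 1 Introduction

A feedforward network with $m$ inputs, one hidden layer and activation function $\phi$ computes
$$g(x)=\sum_{j=1}^N c_j\,\phi(w_j\cdot x+\beta_j),\qquad c_j,\beta_j\in\mathbb R,\quad w_j\in\mathbb R^m. \tag{1}$$
Building on Suzuki [2], Wang and Xu [1] constructed such networks with error at most $2E_n(f)$, where $E_n(f)=\varepsilon$ is the best trigonometric approximation of degree $n$. They replace each harmonic of frequency $r$ by $4|r|_1\sigma$ units, where $\sigma$ is an integer parameter. With piecewise linear units the error on a harmonic has order $\sigma^{-2}$. They then pass to logistic units, and remark on other smooth activations. The construction uses of order $n^{m+1}\sigma$ units, and the count stated in [1] has order $n^3/\varepsilon$. We ask how many neurons are really needed.

For piecewise polynomial activations of degree $k$, the known estimates are good in only one of the two parameters. The theorem of Petrushev [3], extended to $p>2$ by Mao, Siegel and Xu [4], gives $O(n^m\varepsilon^{-2m/(m+2k+1)})$ neurons. Siegel and Xu [5] obtained the rate $N^{-(k+1)}\log N$ for very smooth functions, and showed that the exponent cannot be improved.

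The known lower bounds have the same limitation. Counting sign patterns or directions [4, 6, 7] detects the dimension of the class, but not the power of $\varepsilon$. Restricting a network to a line gives only $n\varepsilon^{-1/(k+1)}$. Recent finer bounds either prescribe the inner weights [8] or, for the joint resolution of directions and thresholds, bound the output weights [9]. For smooth activations, Mhaskar's method [10, 11] gives upper bounds through algebraic polynomials. A dimension count cannot show that such bounds are sharp once they exceed $n^m$.

We prove that for piecewise polynomial units the costs $n^m$ and $\varepsilon^{-1/(k+1)}$ multiply, and that their product is the exact order. For the arctangent we find the exact order at every precision. To our knowledge, neither lower bound was known. Both use a linear map from functions to matrices under which one neuron has bounded rank, while a suitable trigonometric polynomial is far from all matrices of low rank.

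The use of rank goes back to Kronecker's theorem on Hankel matrices [12] and to Sylvester's catalecticants. Our kernels come from the Helgason–Ludwig moment conditions for the Radon transform [13], a transform applied to networks in [4, 14]. The sampling in our upper bound follows Makovoz [15] and Siegel and Xu [16].

Section 2 states the results. Section 3 contains the lemmas, and Section 4 proves the theorems. Section 5 gives examples, and Section 6 concludes.

## 2 Notations and Main Results

Fix $m\ge2$. Let $\|\cdot\|_p$ be the $L^p$ norm for the normalized measure on $\Omega=[-\pi,\pi]^m$. We write $|x|$ for the Euclidean norm, $|r|_1=\sum|r_j|$, and $B$ for the closed unit ball. Let $\mathcal T_n$ be the space of real trigonometric polynomials with frequencies $|r|_1\le n$, and put $E_n(f)=\inf_{t\in\mathcal T_n}\|f-t\|_p$.

A *sigmoid* is a bounded measurable function $\phi$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. It is a *spline sigmoid of degree $k$* if it consists of finitely many polynomial pieces whose largest degree is $k$. The step function has $k=0$, and the piecewise linear unit of [1] has $k=1$.

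Let $e_N(f)_p=\inf\|f-g\|_p$, taken over all networks (1), and put
$$\delta_N(n)=\sup\{e_N(t)_p:\ t\in\mathcal T_n,\ \|t\|_p\le1\}.$$
Let $\mathcal N(n,\varepsilon)$ be the least $N\ge1$ such that every $f\in L^p_{2\pi}$ with $\|f\|_p\le1$ and $E_n(f)=\varepsilon$ admits a network (1) with
$$\|f-g\|_p\le2E_n(f).$$
The positive constants $c,C,\varepsilon_0$, and those implied by $\asymp$, depend only on $m$, $p$ and $\phi$.

**Theorem 1** Let $2\le p<\infty$, and let $\phi$ be a spline sigmoid of degree $k$. For all $n,N\ge1$ and $0<\varepsilon\le\varepsilon_0$,
$$\delta_N(n)\asymp\min\{1,(n^m/N)^{k+1}\},\qquad \mathcal N(n,\varepsilon)\asymp n^m\varepsilon^{-1/(k+1)}.$$
For an arbitrary sigmoid, the upper bounds hold with $k=0$.

**Theorem 2** Let $n\ge1$ and $0<\varepsilon\le\varepsilon_0$, and put
$$L=\log\frac1\varepsilon,\qquad D=n+\frac{L}{\log(e+L/n)}.$$
For every $C^\infty$ sigmoid and $1\le p\le\infty$, we have $\mathcal N(n,\varepsilon)\le C\min\{D^m,n^mD\}$. If in addition $\phi'$ is rational and $2\le p\le\infty$, then
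$$\mathcal N(n,\varepsilon)\asymp\min\{D^m,\ n^mD\}.$$

**Remark 1** The theorems show how far the method of [1] can be improved.

i) With piecewise linear units, treating the harmonics one by one as in [1] costs at least of order $n^{m+1}\varepsilon^{-1/2}$ neurons. Exactly one factor $n$ can be saved.

ii) Among bounds valid for all sigmoids, $n^m/\varepsilon$ is the best one. So the factor $1/E_n(f)$ of [1] is right for this class, but $n^3$ must be replaced by $n^m$.

iii) For $\phi(u)=\frac12+\frac1\pi\arctan u$, one harmonic can be approximated with $O(D)$ neurons. When $D\ge n^{m/(m-1)}$, treating all harmonics separately is optimal in order.

## 3 Lemmas

The first two lemmas serve the upper bound. Write $x=(x_1,x')$.

**Lemma 1** Let $t\in\mathcal T_n$ have only frequencies with $|r_1|=\max_j|r_j|>0$. For $a\in\mathbb Z^{m-1}$ put $\lambda_a=1+|a|/n$ and $z_a(x)=x_1+a\cdot x'/(2n)$. There are real univariate trigonometric polynomials $h_a$ of degree at most $n$ such that $t(x)=\sum_ah_a(z_a(x))$ on $\Omega$, and
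$$\sum_a\lambda_a^{2\nu}\|h_a\|_2^2\le C_\nu\|t\|_2^2,\qquad \nu=0,1,2,\dots \tag{2}$$

*Proof* Write $t=\sum_{0<|u|\le n}e^{iux_1}t_u(x')$. Fix $\chi\in C_c^\infty((-2\pi,2\pi)^{m-1})$ equal to $1$ on $[-\pi,\pi]^{m-1}$. Expand $\chi t_u$ in a Fourier series on the centered cube of side $4\pi n/|u|\ge4\pi$:
$$\chi(x')t_u(x')=\sum_a c_{u,a}\,e^{iu\,a\cdot x'/(2n)}.$$
The polynomial $t_u$ has degree at most $|u|$ in each variable. Hence the derivatives of $\chi t_u$ of order $\nu$ have $L^2$ norm at most $C_\nu|u|^\nu\|t_u\|_2$. Parseval's identity gives
$$\sum_a\lambda_a^{2\nu}|c_{u,a}|^2\le C_\nu\|t_u\|_2^2.$$
Take $h_a(z)=\operatorname{Re}\sum_uc_{u,a}e^{iuz}$ and sum over $u$. ∎

**Lemma 2** Let $h\in C^{k+1}(I)$ on a compact interval $I$, and let $Q\ge1$ be an integer. There is a random linear combination $S$ of at most $CQ$ truncated powers $(z-b)_+^k$ such that, for $z\in I$,
$$\mathbb E\,S(z)=h(z),\qquad |S(z)-h(z)|\le C|I|^kQ^{-k-1}\int_I|h^{(k+1)}|.$$

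*Proof* By Taylor's formula,
$$h(z)=h_0(z)+\frac1{k!}\int_I(z-b)_+^k\,h^{(k+1)}(b)\,db,\qquad\deg h_0\le k.$$
On $I$, the polynomial $h_0$ is a combination of $k+1$ truncated powers with knots to the left of $I$. Divide $I$ into at most $2Q$ intervals $\Delta$ such that
$$|\Delta|\le|I|/Q,\qquad v_\Delta:=\int_\Delta|h^{(k+1)}|\le Q^{-1}\int_I|h^{(k+1)}|.$$

Let $\Pi_\Delta(z,\cdot)$ be the polynomial interpolating $b\mapsto(z-b)_+^k$ at $k+1$ equally spaced nodes of $\Delta$. For $b\in\Delta$, the remainder $R_\Delta(z,b)=(z-b)_+^k-\Pi_\Delta(z,b)$ vanishes if $z\notin\overline\Delta$. Otherwise its modulus is at most $C|\Delta|^k$.

Omit the intervals with $v_\Delta=0$, and choose $b_\Delta\in\Delta$ with density $|h^{(k+1)}|/v_\Delta$. Then
$$S(z)=h_0(z)+\frac1{k!}\sum_\Delta\Big(\int_\Delta\Pi_\Delta(z,b)h^{(k+1)}(b)\,db+v_\Delta\operatorname{sgn}h^{(k+1)}(b_\Delta)\,R_\Delta(z,b_\Delta)\Big)$$
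has the required properties, since each $z$ lies in at most two of the closed intervals. ∎

We turn to the lower bounds. Write $\widehat P(\xi)=\int P(y)e^{i\xi\cdot y}dy$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Put $s=k+1$ for spline sigmoids and $s=1$ for sigmoids with rational derivative, and let $q=m+s+1$. For a cosine polynomial $T$ define
$$\psi_T(\cos\tau)=\sin^{2q-1}\!\tau\;T(\tau)\quad(0\le\tau\le\pi),\qquad \psi_T=0\ \text{ outside }[-1,1].$$

**Lemma 3** i) If $\deg T\le X$ and $X\ge1$, then for real $\rho\ne0$ and $0\le j\le q$,
$$|\widehat\psi_T(\rho)|\le C(X/|\rho|)^j\,\|T\|_{L^2(0,\pi)}. \tag{3}$$

ii) Let $Z$ be a homogeneous polynomial of degree $\nu$ on $\mathbb R^m$. Let $T$ be a combination of functions $\cos j\tau$ with $j\ge\nu+2q$ and $j\equiv\nu\pmod2$. Then there is a continuous function $P=P[T,Z]$, supported in $B$, such that for every unit vector $\theta$, every real $\rho$ and every locally bounded measurable $h$,
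$$\widehat P(\rho\theta)=(i\rho\theta_1)^s\,\widehat\psi_T(\rho)\,Z(\theta), \tag{4}$$
$$\int h(\theta\cdot y)P(y)\,dy=\theta_1^s\,Z(\theta)\,\langle h^{(s)},\psi_T\rangle. \tag{5}$$
Here $h^{(s)}$ is the distributional derivative.

*Proof* i) With $b=\cos\tau$, induction gives
$$\psi_T^{(j)}(b)=\sin^{2q-1-2j}\!\tau\sum_{u\le j}a_{ju}(\tau)\,T^{(u)}(\tau),$$
where the $a_{ju}$ are fixed trigonometric polynomials. The derivatives of order less than $q$ vanish at $\pm1$. For $j\le q$, Bernstein's inequality in $L^2$ gives $\int|\psi_T^{(j)}|\,db\le CX^j\|T\|_{L^2}$. Now integrate by parts $j$ times.

ii) The function $\psi_T$ has the parity of $\nu$. For $0\le j<\nu$,
$$\int b^j\psi_T(b)\,db=\int_0^\pi\cos^j\!\tau\,\sin^{2q}\!\tau\;T(\tau)\,d\tau=0.$$
Hence $\widehat\psi_T(\rho)=\rho^\nu F(\rho^2)$, where $F$ is entire and $|F(\rho^2)|\le C_Te^{|\operatorname{Im}\rho|}$. Define the entire function
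$$\widehat P(\xi)=(i\xi_1)^s\,Z(\xi)\,F(\xi_1^2+\dots+\xi_m^2),\qquad \xi\in\mathbb C^m.$$
It satisfies (4). If $\rho^2=\sum\xi_j^2$, then
$$2(\operatorname{Im}\rho)^2=|\rho^2|-\operatorname{Re}\rho^2\le2|\operatorname{Im}\xi|^2.$$
Thus $|\widehat P(\xi)|$ is at most a power of $2+|\xi|$ times $e^{|\operatorname{Im}\xi|}$. By the Paley–Wiener–Schwartz theorem, $P$ is supported in $B$. By (3), $\widehat P=O(|\xi|^{-m-1})$ on $\mathbb R^m$, so $P$ is continuous.

The integral of $P$ over the hyperplane $\theta\cdot y=b$, as a function of $b$, has Fourier transform (4). It therefore equals $(-\theta_1)^sZ(\theta)\psi_T^{(s)}(b)$, which gives (5). ∎

**Lemma 4** There is $A=A(m)\ge1$ with the following property. Let $l\ge1$ be an integer. Let $R$ be a finite set of nonzero vectors whose lines make pairwise angles at least $A/l$. Then there are homogeneous polynomials $Y_r$, $r\in R$, of degree $2l$ such that
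$$Y_r(r'/|r'|)=\delta_{rr'},\qquad \sum_rY_r(\theta)^2\le C\quad(|\theta|=1).$$

*Proof* Put $a=\lfloor l/m\rfloor+1$ and
$$F(\cos\omega)=\Big(\frac{\sin a\omega}{a\sin\omega}\Big)^{2m}.$$
Then $F$ is an even polynomial of degree at most $2l$ with $F(1)=1$. For $0<\omega\le\pi/2$ it satisfies $0\le F(\cos\omega)\le\min\{1,C(l\omega)^{-2m}\}$.

Let $F_r(\theta)=F(\theta\cdot r/|r|)$. For $j\ge1$, at most $Cj^{m-1}$ of the lines lie within angle $jA/l$ of a given line. Hence
$$\sum_rF_r(\theta)\le C,\qquad\sum_{r\ne r'}F_r(r'/|r'|)\le CA^{-2m}\le\tfrac12$$
for large $A$. The symmetric matrix $(F_r(r'/|r'|))$ thus has an inverse of norm at most $2$. Apply this inverse to the vector $(F_r(\theta))_r$, and homogenize with powers of $|\theta|^2$. ∎

Write $\psi_{jj'}=\psi_T$ for $T=\cos2j\tau\,\cos2j'\tau$.

**Lemma 5** There are $\eta\in(0,1)$ and $n_0$ with the following property. Let $n\ge n_0$ and $K\ge1$ be integers, and put $V=\lfloor\eta n\rfloor$. There are finite sets $J,J'$ of positive integers, at distance at least $V$ from each other, such that the matrix $G(\rho)=(\widehat\psi_{jj'}(\rho))_{j\in J,\,j'\in J'}$ is even in $\rho$ and
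$$\|G(\rho)\|\le\pi/2,\qquad |\rho|^{2s}\|G(\rho)\|_F^2\le C(Kn)^{2s+1}\qquad(\rho\in\mathbb R), \tag{6}$$
$$\|G(\rho)\|_F^2\ge cKn\qquad(n/2\le\rho\le n). \tag{7}$$
If $K=1$, then $\min J>\max J'$.

*Proof* Let $H(\tau)=\cos(\rho\cos\tau)\sin^{2q}\tau$, which is even and $\pi$-periodic. For $v\in\mathbb Z$ put $\gamma_v=\int_0^\pi H(\tau)\cos2v\tau\,d\tau$. Then
$$\widehat\psi_{jj'}(\rho)=\int_0^\pi H(\tau)\cos2j\tau\cos2j'\tau\,d\tau=\tfrac12(\gamma_{j-j'}+\gamma_{j+j'}).$$
Since $|H|\le1$, orthogonality gives the first bound in (6).

By Parseval's identity, continuity and the Riemann–Lebesgue lemma,
$$\sum_v\gamma_v^2=\pi\int_0^\pi H^2\ge c_0>0$$
for all $\rho$. Parseval's identity for $H'$ gives $\sum v^2\gamma_v^2\le C(1+\rho^2)$. Applying (3) to $T=\sum_{|v|\le X}\gamma_v\cos2v\tau$ gives
$$\sum_{|v|\le X}\gamma_v^2\le C(X/|\rho|)^{2s}\qquad(X\ge1). \tag{8}$$
We may therefore fix a small $\eta$, and take $U=C_0n$ with a large integer $C_0$, so that for $n/2\le\rho\le n$,
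$$\sum_{|v|>U}\gamma_v^2\le\frac{c_0}{100},\qquad\sum_{2V\le v\le U}\gamma_v^2\ge\frac{c_0}4.$$

Take
$$J=\{4Uu+v:1\le u\le K,\ V\le v\le U\},\qquad J'=\{4Uu-v:1\le u\le K,\ 0\le v<V\}.$$
The matrix has $KV$ columns, and all indices $j\pm j'$ are $O(Kn)$. So (8) gives the second bound in (6).

For fixed $j'$, the differences $j-j'$ include every integer in $[2V,U]$, while all sums $j+j'$ exceed $U$. For $n/2\le\rho\le n$, each column thus has norm at least $\frac12(\frac12-\frac1{10})\sqrt{c_0}$. This proves (7). ∎

Write $\psi_\nu=\psi_T$ for $T=\cos(\nu+2q)\tau$, $\nu\ge0$.

**Lemma 6** Let $\phi$ be a $C^\infty$ sigmoid whose derivative is rational, with denominator of degree $\kappa$. Let $h(b)=\phi(wb+\beta)$ with $w,\beta\in\mathbb R$. Then the sequence $\langle h',\psi_\nu\rangle$, $\nu\ge0$, is the restriction of an element of a shift-invariant space of sequences on $\mathbb Z$ of dimension at most $\kappa$.

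*Proof* The function $h'$ is zero or a proper rational function with at most $\kappa$ poles, none of them real. Write a pole as $z=(\zeta+\zeta^{-1})/2$ with $0<|\zeta|<1$. Then
$$\int_0^\pi\frac{\cos j\tau}{z-\cos\tau}\,d\tau=\frac{2\pi\zeta^{j+1}}{1-\zeta^2}\qquad(j\ge0).$$
The product $\sin^{2q}\tau\,\cos(\nu+2q)\tau$ is a combination of $\cos(\nu+2u)\tau$, $0\le u\le2q$, with coefficients independent of $\nu$. So a simple pole contributes a multiple of $\zeta^\nu$. By differentiation in $z$, a pole of order $u$ contributes $\zeta^\nu$ times a polynomial in $\nu$ of degree less than $u$. ∎

The next lemma says that harmonics with separated directions cannot share neurons, up to a constant factor.

**Lemma 7** There are integers $n_0,a_0\ge1$ with the following property. Let $n\ge n_0$. Let $R\subset\mathbb Z^m$ consist of $M$ vectors with $r_1=\lceil n/2\rceil$ and $|r|_1\le n$, at mutual distances at least $a_0$. Let $t=\sum_{r\in R}\pm\cos(r\cdot x)$, with arbitrary signs.

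i) If $\phi$ is a spline sigmoid of degree $k$, $K\ge1$ is an integer and $N\le cKnM$, then $e_N(t)_2\ge c\sqrt M\,K^{-k-1}$.

ii) If $\phi$ is as in Lemma 6 and $N\le cnM$, then $e_N(t)_2\ge c\sqrt M$.

*Proof* In case ii) put $K=1$. Take $V,J,J'$ from Lemma 5, and put $l=\lfloor(V-q)/2\rfloor$. For large $n_0$ we have $l\ge cn$. The lines through the vectors of $R$ make angles at least $a_0/(2n)$, so Lemma 4 applies if $a_0$ is large.

Since $2|j\pm j'|\ge4l+2q$, Lemma 3 provides a matrix $\mathbf P$ of kernels with entries
$$\mathbf P_{(j,r),(j',r')}=P[\cos2j\tau\cos2j'\tau,\ Y_rY_{r'}].$$
For $x\in B$ define
$$\mathcal AF(x)=\int F(x+y)\,\mathbf P(y)\,dy.$$
This uses only values of $F$ in $\Omega$.

*Boundedness.* By (4), (6) and Lemma 4, $\|\widehat{\mathbf P}(\xi)\|_F^2\le C(Kn)^{2s+1}$ for all $\xi\in\mathbb R^m$. Extend $F$ by zero outside $\Omega$. Plancherel's theorem gives
$$\int_B\|\mathcal AF(x)\|_F^2\,dx\le C(Kn)^{2s+1}\|F\|_2^2. \tag{9}$$

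*The rank of a network.* Let $F(x)=\phi(w\cdot x+\beta)$. Write $w=|w|\theta$ with $|\theta|=1$, and put $h(b)=\phi(|w|b+w\cdot x+\beta)$. By (5),
$$\mathcal AF(x)=\theta_1^s\,\big(\langle h^{(s)},\psi_{jj'}\rangle\big)_{j,j'}\otimes\big(Y_r(\theta)Y_{r'}(\theta)\big)_{r,r'}.$$
The second factor has rank at most one.

In case i), $h^{(s)}$ is a combination of derivatives of order at most $k$ of point masses at the knots of $h$. Moreover, $\psi_{jj'}$ is the product of $\psi_{j0}$ and a Chebyshev polynomial depending only on $j'$. By Leibniz's rule, all columns of the first factor lie in the span of the vectors $(\psi_{j0}^{(u)}(b))_j$, where $u\le k$ and $b$ is a knot. The number of these vectors depends only on $\phi$.

In case ii), $j-j'\ge V$ and
$$\psi_{jj'}=\tfrac12(\psi_{2j-2j'-2q}+\psi_{2j+2j'-2q}).$$
By Lemma 6, the columns lie in a space of dimension at most $\kappa$.

In both cases, $\operatorname{rank}\mathcal Ag(x)\le CN$ for every network (1).

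*The target.* By (4), $\mathcal At(x)$ is block diagonal, with blocks
$$\pm r_1^s\cos(r\cdot x+s\pi/2)\,G(|r|),\qquad r\in R.$$
Here $n/2\le|r|\le n$, and the integral of the squared cosine over $B$ is at least $c$.

For any matrices $X,Z$ of the same size, projecting onto the orthogonal complement of the range of $Z$ shows that
$$\|X-Z\|_F^2\ge\|X\|_F^2-\|X\|^2\operatorname{rank}Z.$$
With (6) and (7), this yields
$$\int_B\|\mathcal A(t-g)(x)\|_F^2\,dx\ge\lceil n/2\rceil^{2s}(c_1KnM-CN).$$
If $N\le cKnM$ with $c$ small, comparison with (9) gives $\|t-g\|_2^2\ge cMK^{-2s}$. ∎

At high precision, more directions can be told apart.

**Lemma 8** For integers $d\ge n\ge1$ there is $R\subset\mathbb Z^m$ such that $cn\le r_1\le|r|_1\le n$ for all $r\in R$, the corresponding lines make pairwise angles at least $1/(md)$, and
$$c\min\{d^{m-1},n^m\}\le\#R\le Cd^{m-1}.$$

*Proof* If $n<m$, take $R=\{(1,0,\dots,0)\}$. Otherwise put $n'=\lfloor n/m\rfloor$. By Dirichlet's theorem, for each $y\in[0,1]^{m-1}$ there are an integer $1\le u\le n'$ and $v\in\{0,\dots,u\}^{m-1}$ with
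$$|uy-v|_\infty\le n'^{-1/(m-1)}.$$
A given $u$ serves a set of $y$ of measure at most $4^{m-1}/n'$. Hence a set of measure at least $3/4$ lies within $Cn^{-m/(m-1)}$ of the points $v/u$ with $4^{-m}n'<u\le n'$.

Choose a maximal $1/d$-separated subset of these points, and let $R$ contain one vector $(u,v)$ for each chosen point. Balls of radius $1/d+Cn^{-m/(m-1)}$ about the chosen points cover measure at least $3/4$. This gives the lower bound on $\#R$. The separation gives the upper bound and the bound on the angles. ∎

**Lemma 9** Let $\phi$ be as in Lemma 6, let $d\ge n\ge1$ be integers, and put $\Lambda=d\log(ed/n)$. If $N\le c\min\{d^m,n^md\}$, then some $t\in\mathcal T_n$ with $\|t\|_\infty\le1$ satisfies $e_N(t)_1\ge e^{-C\Lambda}$.

*Proof* Take $R$ from Lemma 8 and put $M=\#R$. Take $Y_r$ from Lemma 4 with $l=\lceil Amd\rceil$. For $0\le j,j'<d$ put $\nu=4l+j+j'$ and
$$\mathbf P_{(j,r),(j',r')}=P[\cos(\nu+2q)\tau,\ \theta_1^{j+j'}Y_rY_{r'}].$$
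Define $\mathcal A_\lambda F=\int F(\lambda y)\mathbf P(y)\,dy$, a square matrix of size $dM$.

By (3) and (4), each entry of $\mathbf P$ is bounded by
$$C\int_{\mathbb R^m}|\xi|\min\{1,(d/|\xi|)^{m+2}\}\,d\xi\le Cd^{m+1}.$$
Since $dM\le Cd^m$,
$$\|\mathcal A_\lambda F\|\le Cd^{2m+1}\|F\|_1\qquad(1/2\le\lambda\le1). \tag{10}$$

By (5), the matrix of one neuron has entries
$$\theta_1^{1+j+j'}\langle h',\psi_{4l+j+j'}\rangle\,Y_r(\theta)Y_{r'}(\theta),$$
with $h$ as in Lemma 6. Its rank is therefore at most $\kappa$.

Let $t_*=M^{-1}\sum_{r\in R}e^{ir\cdot x}$. By (4), $\mathcal A_\lambda t_*$ is block diagonal, with blocks
$$\frac{i\lambda r_1}M\Big((r_1/|r|)^{j+j'}\,\widehat\psi_{4l+j+j'}(\lambda|r|)\Big)_{0\le j,j'<d}. \tag{11}$$
Its determinant is an entire function of $\lambda$. We estimate it through its first nonzero Taylor coefficient.

The first nonzero moment of $\psi_\nu$ is
$$\int_0^\pi\cos^\nu\!\tau\,\sin^{2q}\!\tau\,\cos(\nu+2q)\tau\,d\tau=\pi(-1/4)^q2^{-\nu}.$$
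Hence
$$\widehat\psi_\nu(\rho)=\pi(-1/4)^q\,\frac{(i\rho/2)^\nu}{\nu!}+O(\rho^{\nu+2}).$$
We also have
$$\Big|\det\Big(\frac1{(4l+j+j')!}\Big)_{0\le j,j'<d}\Big|=\prod_{j=0}^{d-1}\frac{j!}{(4l+d-1+j)!}\ge(4l+2d)^{-d(4l+d-1)}.$$
Indeed, multiplying row $j$ by $(4l+d-1+j)!$ turns the columns into monic polynomials in $j$ of degrees $d-1,\dots,0$, which gives a Vandermonde determinant.

It follows that $\det\mathcal A_\lambda t_*=\lambda^{Md(4l+d)}\Phi(\lambda)$, where $\Phi$ is entire and
$$|\Phi(0)|\ge\prod_{r\in R}\Big(\frac{\pi r_1}{4^qM}\Big)^d\Big(\frac{r_1}{|r|}\Big)^{d(d-1)}\Big(\frac{|r|}{8l+4d}\Big)^{d(4l+d-1)}\ge e^{-CdM\Lambda}.$$
On $|\lambda|=2$ the entries of (11) have modulus at most $2\pi ne^{2n}$, so $|\Phi|\le e^{Cd^2M}$ there.

Apply the two-constants theorem to the disc $|\lambda|<2$ slit along $[1/2,1]$. With an absolute constant $\omega\in(0,1)$, it gives
$$|\Phi(0)|\le\Big(\max_{[1/2,1]}|\Phi|\Big)^{\omega}\Big(\max_{|\lambda|=2}|\Phi|\Big)^{1-\omega}.$$
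As $\Lambda\ge d$, some $\lambda\in[1/2,1]$ satisfies $|\det\mathcal A_\lambda t_*|\ge e^{-CdM\Lambda}$. For this $\lambda$, (11) gives $\|\mathcal A_\lambda t_*\|\le\pi d^2$. The modulus of the determinant is the product of the singular values. So the $\lceil dM/2\rceil$-th largest singular value is at least $e^{-C\Lambda}$.

Let $g_1,g_2$ be networks with $N<dM/(4\kappa)$ neurons each. Then $\mathcal A_\lambda(g_1+ig_2)$ has rank less than $dM/2$, and hence
$$\|\mathcal A_\lambda(t_*-g_1-ig_2)\|\ge e^{-C\Lambda}.$$
By (10), $\|t_*-g_1-ig_2\|_1\ge e^{-C\Lambda}$ with a larger $C$. One of $\operatorname{Re}t_*$ and $\operatorname{Im}t_*$ is the required polynomial. ∎

## 4 Proofs of Theorems 1 and 2

We first note that, for $0<\varepsilon\le1/4$,
$$\delta_N(n)<\varepsilon/2\ \Longrightarrow\ \mathcal N(n,\varepsilon)\le N\ \Longrightarrow\ \delta_N(n)\le8\varepsilon. \tag{12}$$
The first implication holds because a polynomial of best approximation to $f$ has norm at most $2$.

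For the second, let $t\in\mathcal T_n$ and $\|t\|_p\le1$. Testing against $e^{i(n+1)x_1}$ shows that $E_n(\cos(n+1)x_1)\ge1/2$. So for some $0<\mu\le2\varepsilon$, the function $f=t/2+\mu\cos(n+1)x_1$ has $E_n(f)=\varepsilon$ and $\|f\|_p\le1$. A network within $2\varepsilon$ of $f$ is within $4\varepsilon$ of $t/2$.

**Proof of Theorem 1** By (12), it suffices to estimate $\delta_N(n)$.

*Upper bound.* We may work with truncated powers. To see this, let $u_0$ be the leftmost knot at which the piecewise $k$-th derivative of $\phi$ jumps. On a bounded interval, a Vandermonde combination of $k+1$ functions $\phi(u_0+\mu_jz)$, with small distinct $\mu_j>0$, isolates the terms of degree $k$. It equals $z_+^k$ for $z\ne0$. For an arbitrary sigmoid and $w\ne0$, the function $\phi(\mu(w\cdot x-b))$ tends to $(w\cdot x-b)_+^0$ in $L^p(\Omega)$ as $\mu\to\infty$.

Split $t\in\mathcal T_n$ into its constant term and $m$ parts, according to the first coordinate of largest modulus in each frequency. The constant costs $O(1)$ neurons. By symmetry we may thus assume that Lemma 1 applies.

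Fix an integer $K\ge1$, and put
$$Q_a=\lfloor Kn\lambda_a^{-m}\rfloor,\qquad\nu=m(m+1)(k+1).$$
Since $\sum_a\lambda_a^{-m}\le Cn^{m-1}$, we have $\sum_aQ_a\le CKn^m$.

Discard the terms with $Q_a=0$. By (2) and the Cauchy–Schwarz inequality, their sum is uniformly at most
$$C\sqrt n\,\Big(\sum_{\lambda_a^m>Kn}\lambda_a^{-2\nu}\Big)^{1/2}\|t\|_2\le Cn^{m/2}(Kn)^{1/2-\nu/m}\|t\|_2\le CK^{-k-1}\|t\|_2.$$

For each remaining $a$, the interval $I_a=z_a(\Omega)$ has length at most $C\lambda_a$, and
$$\int_{I_a}|h_a^{(k+1)}|\le C\lambda_an^{k+1}\|h_a\|_2.$$
Apply Lemma 2 with $Q=Q_a$, independently for different $a$. The errors $S_a-h_a$ have mean zero and satisfy
$$|S_a-h_a|\le CK^{-k-1}\lambda_a^{(m+1)(k+1)}\|h_a\|_2.$$

For independent centered variables with $|X_a|\le b_a$, Hoeffding's inequality gives $\mathbb E|\sum X_a|^p\le C(\sum b_a^2)^{p/2}$. Use this at each $x$, integrate over $\Omega$, and apply (2). Some realization then yields
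$$e_N(t)_p\le CK^{-k-1}\|t\|_2\qquad\text{for }N\ge CKn^m.$$
Since $\|t\|_2\le\|t\|_p$ and $\delta_N(n)\le1$, the upper bound follows.

*Lower bound.* The Rudin–Shapiro polynomial $\mathcal R_u$ has $2^u$ coefficients, all equal to $\pm1$, and has modulus at most $2^{(u+1)/2}$ on the unit circle [17]. For large $n$, take the largest $u$ with $a_0(m-1)2^u\le\lfloor n/2\rfloor$, and put
$$t_n(x)=\operatorname{Re}\Big(e^{i\lceil n/2\rceil x_1}\prod_{j=2}^m\mathcal R_u(e^{ia_0x_j})\Big). \tag{13}$$
This polynomial is of the form treated in Lemma 7, with $M=2^{u(m-1)}\asymp n^{m-1}$, and $\|t_n\|_\infty\le C\sqrt M$. Part i) of that lemma, with $K=\lceil N/(cnM)\rceil$, gives
$$\delta_N(n)\ge\frac{e_N(t_n)_2}{\|t_n\|_\infty}\ge c\min\{1,(n^m/N)^{k+1}\}.$$

For the finitely many remaining $n$, use $t=\cos x_1$. On each line parallel to the first axis, a network is piecewise polynomial with at most $CN$ knots. Take a fixed interval on which $|\cos^{(k+1)}|\ge1/2$. Divide it into $O(N)$ equal parts, at least half of which contain no knot in their interior. On such a part, the $(k+1)$-th difference of the error with step $c/N$ has modulus at least $cN^{-k-1}$. Integration gives $e_N(t)_2\ge cN^{-k-1}$. ∎

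**Proof of Theorem 2** The definition of $D$ implies
$$D\log(eD/n)\asymp n+L. \tag{14}$$

*Upper bound.* We use the classical argument of [10, 11]. Let $t\in\mathcal T_n$ and $\|t\|_p\le1$. Since $|r\cdot x|\le\pi n$ on $\Omega$, the Taylor polynomial of $t$ of degree $d-1$ has uniform error at most $(2n+1)^m(e\pi n/d)^d$. By (14), this is less than $\varepsilon/2$ for $d=\lceil CD\rceil$.

The Taylor polynomial is a sum of $O(n^m)$ ridge polynomials of degree at most $d$, one for each frequency. Like every polynomial of degree at most $d$, it is also a sum of $\binom{d+m-1}{m-1}$ such ridge polynomials [11].

As $\phi$ is not a polynomial, $\phi^{(d)}\ne0$ on some interval. That interval contains a point $\beta$ with $\phi^{(j)}(\beta)\ne0$ for all $j\le d$. Divided differences of the $d+1$ functions $\phi(\beta+j\mu z)$, $0\le j\le d$, converge locally uniformly to $z^j\phi^{(j)}(\beta)/j!$ as $\mu\to0$. Each ridge polynomial is thus a limit of networks with $d+1$ neurons. By (12),
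$$\mathcal N(n,\varepsilon)\le Cd\min\{d^{m-1},n^m\}.$$

*Lower bound.* Put $d=\lfloor c_2D\rfloor$. By (14), we can choose $c_2$ small and then $C_2$ large so that the following holds whenever $L\ge C_2n$: we have $d\ge n$, and the bound $e^{-C\Lambda}$ of Lemma 9 exceeds $8\varepsilon$. Lemma 9 and (12) then give
$$\mathcal N(n,\varepsilon)\ge c\min\{D^m,n^mD\}.$$

If $L<C_2n$, then $D\asymp n$, and we need only $\mathcal N(n,\varepsilon)\ge cn^m$. For large $n$ this follows from (12) and Lemma 7 ii) applied to (13), since $p\ge2$ and $\varepsilon\le\varepsilon_0$. For bounded $n$ it is trivial. ∎

**Remark 2** Lemma 9 measures the error in $L^1$. So the exact order in Theorem 2 also holds for $1\le p<2$, provided that $\varepsilon\le e^{-C_2n}$. The lower bounds of Theorem 1 also hold for $p=\infty$.

## 5 Examples

Take $m=2$, $n$ large, and the piecewise linear units of [1]. The explicit polynomial (13) has of order $n$ harmonics. Treating each of them as in [1] reaches a small relative $L^2$ error $\varepsilon$ on that harmonic with $O(n\varepsilon^{-1/2})$ units. By Lemma 7, every network with relative error $\varepsilon$ on their sum has at least $cn^2\varepsilon^{-1/2}$ units, whatever its weights. By Theorem 1, this order suffices even for polynomials containing all of the roughly $n^2$ harmonics.

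Table 1 specializes the theorems to three regimes of precision.

**Table 1** Order of $\mathcal N(n,\varepsilon)$ as $n\to\infty$, for fixed $m\ge2$, $\alpha$ and $2\le p<\infty$

| $\varepsilon=E_n(f)$ | Step | Piecewise linear | Arctangent |
|---|---|---|---|
| $n^{-\alpha}$, $\alpha>0$ | $n^{m+\alpha}$ | $n^{m+\alpha/2}$ | $n^m$ |
| $e^{-n^\alpha}$, $1<\alpha\le\frac m{m-1}$ | $n^me^{n^\alpha}$ | $n^me^{n^\alpha/2}$ | $(n^\alpha/\log n)^m$ |
| $e^{-n^\alpha}$, $\alpha>\frac m{m-1}$ | $n^me^{n^\alpha}$ | $n^me^{n^\alpha/2}$ | $n^{m+\alpha}/\log n$ |

## 6 Conclusions

For $m\ge2$ and $2\le p<\infty$, we have found the order of the number of neurons needed to attain twice the best trigonometric approximation, for spline sigmoids and for smooth sigmoids with rational derivative. These orders also give the best bounds valid for all sigmoids and for all $C^\infty$ sigmoids.

Two cases are not settled here. Our upper bound for spline sigmoids uses $p\ge2$. Our rank estimates do not apply to the logistic function, for which Theorem 2 supplies only an upper bound.

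## References

[1] J. Wang and Z. Xu, Neural networks and the best trigonometric approximation, *J. Syst. Sci. Complex.* 24 (2011), 401–412.

[2] S. Suzuki, Constructive function-approximation by three-layer artificial neural networks, *Neural Networks* 11 (1998), 1049–1058.

[3] P. P. Petrushev, Approximation by ridge functions and neural networks, *SIAM J. Math. Anal.* 30 (1998), 155–189.

[4] T. Mao, J. W. Siegel and J. Xu, Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, arXiv:2408.10996.

[5] J. W. Siegel and J. Xu, High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions, arXiv:2012.07205.

[6] V. E. Maiorov and R. Meir, On the near optimality of the stochastic approximation of smooth functions by neural networks, *Adv. Comput. Math.* 13 (2000), 79–103.

[7] V. E. Maiorov, On best approximation by ridge functions, *J. Approx. Theory* 99 (1999), 68–94.

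[8] Y. Liu, T. Mao and J. Xu, Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains, arXiv:2611.13952.

[9] Y. Wang, Sharp approximation rates for shallow ReLU neural networks on critical Besov classes, arXiv:2609.06418.

[10] H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, *Neural Comput.* 8 (1996), 164–177.

[11] A. Pinkus, Approximation theory of the MLP model in neural networks, *Acta Numer.* 8 (1999), 143–195.

[12] V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.

[13] S. Helgason, *The Radon Transform*, 2nd ed., Birkhäuser, 1999.

[14] G. Ongie, R. Willett, D. Soudry and N. Srebro, A function space view of bounded norm infinite width ReLU nets: the multivariate case, *ICLR*, 2020.

[15] Y. Makovoz, Random approximants and neural networks, *J. Approx. Theory* 85 (1996), 98–109.

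[16] J. W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, *Found. Comput. Math.* 24 (2024), 481–537.

[17] W. Rudin, Some theorems on Fourier coefficients, *Proc. Amer. Math. Soc.* 10 (1959), 855–859.
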